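\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Ex}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\tx}{\tilde x}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\aav}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\bb}[1]{[\![ #1]\!]}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}

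\title{An EM Algorithm with Contraction Factor $3/4$ for the\\ Diffusion Coefficient of a Hidden Diffusion Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a diffusion that is observed with noise and whose diffusion coefficient contains unknown parameters. The continuous-time EM algorithm cannot move such parameters, because a path determines its quadratic variation. This obstruction disappears if the M-step holds fixed the smoothing densities and their probability current instead of the path law. The resulting algorithm increases the exact likelihood, and its M-step is convex in the coefficients. We determine its rate of convergence for nonlinear elliptic signals whose state is measured with small noise. The error decreases geometrically, at an explicit rate that does not depend on the noise level, until it reaches the optimal statistical order. The factor is $3/4$ for every identifiable scalar model and for a scale parameter in any dimension, also when the E-step is restricted to Gaussian marginals. With $N$ discrete measurements $O(\log N)$ iterations suffice, while the centered and non-centered EM algorithms need at least of order $\sqrt N$ already for Brownian motion. An exact identity shows that the mutual information between signal and observation takes the place of the complete-data information.
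\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic differential equations (SDEs) that are seen only through noisy measurements are used in finance, neuroscience and chemical kinetics. Their diffusion coefficient is usually unknown, and it is often the quantity of main interest. For parameters in the drift, the EM algorithm of \citet{DLR} has long been available in continuous time \citep{DZ}. For parameters in the diffusion coefficient it fails. The path law computed in the E-step is compatible with only one diffusion coefficient, so the M-step returns the coefficient it was given.

The usual remedies change the missing data. One imputes the states on a time grid, possibly together with standardized bridges, or one imputes the driving noise \citep{RS,BPRF,GW}. The speed of these centered and non-centered schemes depends strongly on how informative the data are \citep{PRS}. In the variational literature, \citet{Arch} differentiate the bound with respect to a constant diffusion matrix, and \citet{WK} alternate gradient steps in the parameters and in a rescaled control.

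Our starting point is the variational smoother of \citet{SGK}. For a prescribed curve of densities and an arbitrary diffusion coefficient, they construct a drift whose SDE has these densities as marginals. They also propose an EM-type algorithm for models with a parameter in both coefficients, and leave its convergence and consistency open. Its M-step holds the path law fixed, so it too leaves the diffusion coefficient unchanged. Their construction, however, offers something else to hold fixed. It turns one curve of densities into a diffusion for \emph{every} coefficient, and all of these diffusions have the same probability current. We therefore ask: \emph{if the M-step keeps the densities and the current, does the algorithm learn the diffusion coefficient, and how fast?}

It does, and at small observation noise the speed is nearly independent of the model. Suppose, for instance, that the diffusion matrix is $\kappa a_0(x)$ with true value $\kappa_*$, and that the state is observed in white noise of size $\eps$. We prove that
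\begin{equation}\label{eq:map}
\kappa_{i+1}=\sqrt{\kappa_i\,\frac{\kappa_i+\kappa_*}{2}}+O_{\mathbb P}(\sqrt\eps),
\end{equation}
uniformly in the iteration and the starting point. The limiting map involves neither the drift, nor $a_0$, nor the dimension, nor the hidden path. Its slope at $\kappa_*$ is $3/4$. Theorem~\ref{thm:rate} gives the rate for general parametric families. It covers the exact E-step, the Gaussian E-step of \citet{SGK}, and every family in between. We know of no earlier EM algorithm for a state-dependent diffusion matrix with a proved rate that stays bounded away from one as the noise vanishes or the measurements become dense.

Several ingredients are known. The description of a diffusion by density and current velocity is due to \citet{Nel}. The splitting of relative entropy into kinetic energy and Fisher information is familiar from Schr\"odinger bridges \citep{CGP}. Simulation-free methods for latent SDEs parametrize the approximation by Gaussian marginals and a velocity field \citep{BVN,STL,BN}. In particular, \citet{BVN} and \citet{BN} train the diffusion coefficient by stochastic gradients of the objective used below, restricted to such families. For Gaussian variance component models, \citet{ZHZL} obtain square-root updates of the same form as ours by majorization. Small-noise filtering was analyzed by \citet{Pic}, and comparing EM with a limiting map is the approach of \citet{BWY}. Our contribution is the analysis of the alternating scheme for nonlinear diffusions: its limit, its rate, and the information identity that explains the rate.

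Section~\ref{sec:model} introduces the model and a running example. Section~\ref{sec:motivation} writes the likelihood as a minimum over densities and currents, and Section~\ref{sec:em} states the algorithm. The main results are in Section~\ref{sec:rate}. Section~\ref{sec:info} gives the information identity. Section~\ref{sec:discrete} treats discrete measurements and compares the algorithm with the standard ones, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\medskip\noindent\textit{Notation.} For a positive definite matrix $a$ we put $\|v\|_a^2=v^\top a^{-1}v$. The divergence of a matrix field is taken row by row. Relative entropy is $\KL\mu\nu$, mutual information is $I(\cdot\,;\cdot)$, and $\Ent\rho=\int\rho\log\rho\,\dd x$. Given densities $(\rho_t)_{t\in[0,T]}$, we write $\av g_t=\int g\rho_t\,\dd x$ and $\aav g=\int_0^T\av g_t\,\dd t$. A point $\kappa$ of a convex set $\K$ is \emph{stationary} for a function $\ell$ if $\nabla\ell(\kappa)\cdot(\kappa'-\kappa)\ge0$ for all $\kappa'\in\K$.

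\section{Model setup}\label{sec:model}
The signal $X$ in $\R^n$ and the observation $Y$ are given, for $0\le t\le T$, by
\begin{equation}\label{eq:model}
\dd X_t=f_\kappa(X_t)\,\dd t+\sigma_\kappa(X_t)\,\dd W_t,\qquad Y_t=\int_0^th(X_s)\,\dd s+\eps B_t .
\end{equation}
The Brownian motions $W,B$ and the initial state $X_0\sim p_0$ are independent. The parameter lies in a compact convex set $\K\subset\R^d$ with nonempty interior. We take $\sigma_\kappa$ symmetric and positive definite, and set
\[
a_\kappa=\sigma_\kappa^2,\qquad b_\kappa=f_\kappa-\tfrac12\dv a_\kappa .
\]

\begin{assumption}\label{ass:main}
The coefficients are smooth in $(x,\kappa)$ for $\kappa$ in a neighborhood of $\K$, and for some $\lambda_0\in(0,1)$:
\begin{itemize}
\item[(i)] $\lambda_0I_n\le a_\kappa\le\lambda_0^{-1}I_n$, and every derivative of $a$ is bounded;
\item[(ii)] every derivative of $b$ or $h$ that involves a differentiation in $x$ is bounded;
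\item[(iii)] $\lambda_0e^{-|x|^2/\lambda_0}\le p_0(x)\le\lambda_0^{-1}e^{-\lambda_0|x|^2}$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. Let $\Pi_\kappa$ and $P_\kappa$ be the laws of $X$ and $Y$. For a continuous path $y$ with $y_0=0$, put
\[
H_T(X,y)=\frac1{\eps^2}\Big(\frac12\int_0^T|h(X_t)|^2\dd t-y_T\cdot h(X_T)+\int_0^Ty_t\cdot\dd h(X_t)\Big).
\]
By the Kallianpur--Striebel formula, the likelihood is $L_\kappa(y)=\int e^{-H_T}\dd\Pi_\kappa$ and the posterior is $\dd\Pi^y_\kappa=L_\kappa(y)^{-1}e^{-H_T}\dd\Pi_\kappa$.

\subsection{Example: an unknown noise scale}
Our running example is
\begin{equation}\label{eq:scale}
\dd X_t=f(X_t)\,\dd t+\sqrt\kappa\,\sigma_0(X_t)\,\dd W_t,
\end{equation}
where $f$ and $a_0=\sigma_0^2$ are known and $\K\subset(0,\infty)$ is an interval. For $n\ge2$ there is in general no change of coordinates that makes the noise additive.

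\section{Variational formula: Motivation}\label{sec:motivation}
If $\KL Q{\Pi_\kappa}<\infty$, then Bayes' formula gives \citep{MN}
\begin{equation}\label{eq:gibbs}
\KL Q{\Pi_\kappa}+\E_QH_T=-\log L_\kappa(y)+\KL Q{\Pi_\kappa^y}.
\end{equation}
The algorithm of \citet[Section~6]{SGK} minimizes the left side alternately in $Q$ and in $\kappa$. If $Q\ll\Pi_\kappa$ has positive marginal densities and $a_{\kappa'}\not\equiv a_\kappa$, comparing quadratic variations shows that $\KL Q{\Pi_{\kappa'}}=\infty$. We need a variable in place of $Q$ that does not determine the diffusion matrix.

\begin{definition}[Flow]
A \emph{flow} is a pair $z=(\rho,v)$, where $(\rho_t)_{t\in[0,T]}$ is a weakly continuous curve of probability densities and $\partial_t\rho+\dv(\rho v)=0$ in the sense of distributions. We require that $\rho_0$ have finite entropy and second moment, that $\rho_t\in W^{1,1}_{\rm loc}$ for almost every $t$, and that
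\[
\aav{|v|^2+|s|^2}<\infty,\qquad\text{where } s=\nabla\rho/\rho .
\]
A flow is \emph{Gaussian} if $\rho_t=\mathcal N(m_t,S_t)$ and $v=\dot m_t+\frac12\dot S_tS_t^{-1}(x-m_t)$, with $m$ and $S>0$ of class $C^1$.
\end{definition}

For every $\kappa$, the densities of a flow solve the forward equation with diffusion matrix $a_\kappa$ and drift
\begin{equation}\label{eq:drift}
u=v+\tfrac12\dv a_\kappa+\tfrac12a_\kappa s .
\end{equation}
For a Gaussian flow this is the drift of \citet[Section~4.1]{SGK}, written in terms of mean and covariance. Unlike them, we leave the initial marginal free. Define
\begin{align}
\F(z,\kappa)&=\KL{\rho_0}{p_0}+\tfrac12\aav{\|v-b_\kappa+\tfrac12a_\kappa s\|_{a_\kappa}^2}+H(z),\label{eq:F}\\
H(z)&=\frac1{\eps^2}\Big(\tfrac12\aav{|h|^2}-y_T\cdot\av h_T+\int_0^Ty_t\cdot\dd\av h_t\Big).\notag
\end{align}
This is finite for every flow and every $\kappa$.

\begin{proposition}\label{prop:var}
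For every flow $z$ and every $\kappa$, the SDE with drift \eqref{eq:drift} and diffusion matrix $a_\kappa$ has a weak solution $Q^{z,\kappa}$ with marginals $\rho_t$, and
\[
\F(z,\kappa)=-\log L_\kappa(y)+\KL{Q^{z,\kappa}}{\Pi_\kappa^y}.
\]
There is a unique flow $z_\kappa$, the \emph{posterior flow}, with $Q^{z_\kappa,\kappa}=\Pi_\kappa^y$. In particular, $-\log L_\kappa(y)=\min_z\F(z,\kappa)$.
\end{proposition}
See Appendix~\ref{app:var} for the proof. Velocities that agree $\rho_t\,\dd t$-almost everywhere are identified.

\section{Parameter inference}\label{sec:em}
The set of flows does not depend on $\kappa$, so $\F$ can be minimized alternately in its two arguments.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{c}{\textbf{Flow EM algorithm}}\\
\hline
\textbf{initialize} & $\kappa_0\in\K$; then, for $i=0,1,2,\dots$\\
\textbf{E-step:} & choose $z_i$ by minimizing $\F(\cdot,\kappa_i)$ over a given class of flows\\
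\textbf{M-step:} & choose $\kappa_{i+1}\in\arg\min_{\kappa\in\K}\F(z_i,\kappa)$\\
\hline
\end{tabular}
\end{center}

\noindent The E-step is \emph{exact} if $z_i=z_{\kappa_i}$. It is then the ordinary smoothing problem.

\begin{corollary}\label{cor:mono}
For a fixed flow, $\F$ is jointly convex in the functions $(f,a)$. With exact E-steps, $L_{\kappa_i}(y)$ is nondecreasing. If in addition $\kappa\mapsto L_\kappa(y)$ is of class $C^1$ near $\K$, then every limit point of $(\kappa_i)$ is stationary for $-\log L$.
\end{corollary}
The proof is also in Appendix~\ref{app:var}.

\subsection{Example: an unknown noise scale}
In \eqref{eq:scale} the residual in \eqref{eq:F} is $v-f+\frac\kappa2(\dv a_0+a_0s)$. Hence $\F(z,\kappa)$ has the form $A_1/\kappa+A_2\kappa+A_3$, and the M-step is the projection onto $\K$ of
\[
2\left(\frac{\aav{\|v-f\|^2_{a_0}}}{\aav{\|\dv a_0+a_0s\|_{a_0}^2}}\right)^{1/2}.
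\]
Similarly, if $a$ is an unconstrained constant matrix, the M-step solves $a\aav{ss^\top}a=4\aav{(v-f)(v-f)^\top}$.

\section{Convergence at small observation noise}\label{sec:rate}
In this section $h(x)=x$, the horizon $T$ is fixed, and $\eps\to0$. The pair $(X,Y)$ is generated with a parameter $\kappa_*$ in the interior of $\K$. We write $a_*=a_{\kappa_*}$ and $\sigma_*=\sigma_{\kappa_*}$.

The letter $C$ denotes a random variable that is bounded in probability as $\eps\to0$. It may change from line to line, but it never depends on time, on a flow, on $\kappa,\kappa'$, or on the iteration. Assertions involving $C$ hold on events whose probability tends to one.

A flow $z$ is \emph{admissible at $\kappa$} if
\[
\F(z,\kappa)\le1+\inf\{\F(\bar z,\kappa):\bar z\text{ a Gaussian flow}\}.
\]
Thus the E-step may use any class that contains the Gaussian flows, and it may be solved with an error of one nat.

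The limit is described by the following three objects:
\begin{align}
K_\kappa(x)&=\frac12\int_0^\infty\sigma_\kappa e^{-u\sigma_\kappa}(a_\kappa+a_*)e^{-u\sigma_\kappa}\sigma_\kappa\,\dd u,\label{eq:K}\\
\Psi(\kappa'|\kappa)&=\int_0^T\tr\Big(\frac12a_{\kappa'}^{-1}K_\kappa+\frac14a_{\kappa'}\sigma_\kappa^{-1}\Big)(X_t)\,\dd t,\qquad
\ell(\kappa)=\frac14\int_0^T\tr\big(\sigma_\kappa+a_*\sigma_\kappa^{-1}\big)(X_t)\,\dd t.\notag
\end{align}

\begin{theorem}\label{thm:limit}
For all $\kappa,\kappa'\in\K$ and all flows $z$ admissible at $\kappa$,
\[
\big|\eps\nabla_{\kappa'}\F(z,\kappa')-\nabla_{\kappa'}\Psi(\kappa'|\kappa)\big|\le C\sqrt\eps
\qquad\text{and}\qquad \KL{Q^{z,\kappa}}{\Pi_\kappa^Y}\le C .
\]
\end{theorem}
The proof is in Appendix~\ref{app:limit}. It uses no expansion of the filtering equations. Completing two squares in $\F$ forces every admissible flow to be close to one Gaussian flow, even when $\kappa$ is far from the truth.

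For $\zeta\in\R^d$ let $\delta(t)=\zeta\cdot\nabla_\kappa a_{\kappa}(X_t)|_{\kappa=\kappa_*}$. Write this matrix in an orthonormal eigenbasis of $\sigma_*(X_t)$, with eigenvalues $\lambda_1(t),\dots,\lambda_n(t)$. Define symmetric $d\times d$ matrices $\mathcal I$ and $\mathcal J$ by
\begin{equation}\label{eq:IJ}
\zeta^\top\mathcal I\zeta=\frac14\int_0^T\sum_{j,k}\frac{\lambda_j+\lambda_k}{\lambda_j^2\lambda_k^2}\,\delta_{jk}^2\,\dd t,\qquad
\zeta^\top\mathcal J\zeta=\frac14\int_0^T\sum_{j,k}\frac{\delta_{jk}^2}{\lambda_j\lambda_k(\lambda_j+\lambda_k)}\,\dd t .
\end{equation}

\begin{assumption}[Identifiability]\label{ass:id}
Almost surely, $\mathcal I$ is positive definite, and $a_\kappa(X_t)=a_*(X_t)$ for all $t\le T$ only if $\kappa=\kappa_*$.
\end{assumption}

Put $\mathsf M=I_d-\mathcal I^{-1}\mathcal J$, and let $\vartheta$ be its largest eigenvalue. Let $\chi$ be the supremum over $x$ of the condition number of $\sigma_*(x)$.

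\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:id}, the following hold for every run of the algorithm with admissible E-steps.
\begin{itemize}
\item[(i)] For all $i$,
\[
|\kappa_{i+1}-\kappa_*-\mathsf M(\kappa_i-\kappa_*)|\le C\big(|\kappa_i-\kappa_*|^2+\sqrt\eps\big).
\]
\item[(ii)] The eigenvalues of $\mathsf M$ lie in $\big[\frac34,\,1-\frac{\chi}{(1+\chi)^2}\big]$. If $a_\kappa(x)$ commutes with $a_*(x)$ for all $\kappa$ and $x$, in particular if $n=1$, then $\mathsf M=\frac34I_d$.
\item[(iii)] There is a neighborhood $\mathcal U$ of $\kappa_*$, depending on the path $X$ but not on $\eps$, such that for $\kappa_0\in\mathcal U$
\begin{equation}\label{eq:conv}
|\kappa_i-\kappa_*|\le C\big(\vartheta^{\,i}+\sqrt\eps\big)\qquad\text{for all } i\ge0 .
\end{equation}
\item[(iv)] If almost surely $\kappa_*$ is the only stationary point of $\ell$, then \eqref{eq:conv} holds for all $\kappa_0\in\K$. This is the case if $\sigma_\kappa$ is affine in $\kappa$, and if $a_\kappa(x)=e^{\kappa\cdot\phi(x)}a_0(x)$.
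\end{itemize}
\end{theorem}

\begin{proof}
We first relate $\Psi$ to $\ell$. The integrand of $\ell$ is $\frac12\tr a^{1/2}+\varphi(a^{-1})$, where $\varphi(P)=\frac14\tr(a_*P^{1/2}-P^{-1/2})$. The first term is concave in $a$, with gradient $\frac14\sigma^{-1}$. The function $\varphi$ is concave, since the square root is operator concave and $\tr P^{-1/2}$ is convex. In an eigenbasis of $\sigma=a^{1/2}$, with eigenvalues $l_j$, the gradient of $\varphi$ at $a^{-1}$ has entries
\[
\frac{l_jl_k}{4(l_j+l_k)}(a+a_*)_{jk}=\tfrac12K_{jk}.
\]
So, up to terms free of $\kappa'$, the function $\Psi(\cdot|\kappa)$ is obtained by replacing the two concave functions by their tangents. Writing $\nabla_1$ for the gradient in the first argument, we get
\begin{equation}\label{eq:tangent}
\ell(\kappa')-\ell(\kappa)\le\Psi(\kappa'|\kappa)-\Psi(\kappa|\kappa),\qquad\nabla_1\Psi(\kappa|\kappa)=\nabla\ell(\kappa).
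\end{equation}
Since $K_{\kappa_*}=\frac12\sigma_*^3$, we also have
\begin{align*}
\Psi(\kappa|\kappa_*)-\Psi(\kappa_*|\kappa_*)&=\frac14\int_0^T\tr\big(\sigma_*^{-1}(a_\kappa-a_*)a_\kappa^{-1}(a_\kappa-a_*)\big)(X_t)\,\dd t,\\
\ell(\kappa)-\ell(\kappa_*)&=\frac14\int_0^T\tr\big((\sigma_\kappa-\sigma_*)\sigma_\kappa^{-1}(\sigma_\kappa-\sigma_*)\big)(X_t)\,\dd t .
\end{align*}
Both functions have $\kappa_*$ as their unique minimizer. The derivative of $\sigma_\kappa$ in direction $\zeta$ has entries $\delta_{jk}/(\lambda_j+\lambda_k)$, so their Hessians at $\kappa_*$ are $\mathcal I$ and $\mathcal J$. Below, $c$ denotes finite constants that depend only on the model and the path $X$.

(i) By compactness, $\Psi(\kappa|\kappa_*)-\Psi(\kappa_*|\kappa_*)\ge|\kappa-\kappa_*|^2/c$ on $\K$. By Theorem~\ref{thm:limit}, the gradient of $\eps\F(z_i,\cdot)-\Psi(\cdot|\kappa_*)$ is bounded by $c|\kappa_i-\kappa_*|+C\sqrt\eps$. The inequality $\F(z_i,\kappa_{i+1})\le\F(z_i,\kappa_*)$ therefore gives
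\[
|\kappa_{i+1}-\kappa_*|\le c|\kappa_i-\kappa_*|+C\sqrt\eps .
\]
If $\kappa_i$ is in a small enough neighborhood of $\kappa_*$, then $\kappa_{i+1}$ is an interior minimizer, and so $|\nabla_1\Psi(\kappa_{i+1}|\kappa_i)|\le C\sqrt\eps$. By \eqref{eq:tangent} and Taylor's formula, this gradient equals $\mathcal J(\kappa_i-\kappa_*)+\mathcal I(\kappa_{i+1}-\kappa_i)$, with an error of at most $c|\kappa_i-\kappa_*|^2+c|\kappa_{i+1}-\kappa_*|^2$. Hence
\begin{equation}\label{eq:step}
|\kappa_{i+1}-\kappa_*-\mathsf M(\kappa_i-\kappa_*)|\le c|\kappa_i-\kappa_*|^2+C\sqrt\eps .
\end{equation}
Outside that neighborhood \eqref{eq:step} holds after enlarging $c$.

(ii) The matrix $\mathsf M$ is self-adjoint for the inner product defined by $\mathcal I$. The ratio of corresponding terms of $\mathcal J$ and $\mathcal I$ in \eqref{eq:IJ} is $\lambda_j\lambda_k/(\lambda_j+\lambda_k)^2$, which lies in $[\chi/(1+\chi)^2,1/4]$. In the commuting case $\delta_{jk}=0$ unless $\lambda_j=\lambda_k$, so $\mathcal J=\mathcal I/4$.

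(iii) Let $x_i=((\kappa_i-\kappa_*)^\top\mathcal I(\kappa_i-\kappa_*))^{1/2}$. By \eqref{eq:step}, $x_{i+1}\le\vartheta x_i+cx_i^2+C\sqrt\eps$. Choose $\vartheta<\vartheta_1<\sqrt\vartheta$, and let $\mathcal U$ be the open ball of radius $(\vartheta_1-\vartheta)/c$ in this norm. Once $C\sqrt\eps$ is small, $\mathcal U$ is invariant and $x_i\le\vartheta_1^ix_0+C\sqrt\eps$. Inserting this bound into the quadratic term gives $x_{i+1}\le\vartheta x_i+c\vartheta_1^{2i}+C\sqrt\eps$. Since $\vartheta_1^2<\vartheta$, we obtain \eqref{eq:conv}.

(iv) By \eqref{eq:tangent}, the continuous function $\Psi(\kappa|\kappa)-\min_{\kappa'}\Psi(\kappa'|\kappa)$ is positive at nonstationary points. So it is at least some $\eta>0$ on $\K\setminus\mathcal U$. By Theorem~\ref{thm:limit} and the convexity of $\K$, the point $\kappa_{i+1}$ minimizes $\Psi(\cdot|\kappa_i)$ up to $C\sqrt\eps$. Thus \eqref{eq:tangent} gives $\ell(\kappa_{i+1})\le\ell(\kappa_i)-\eta/2$ whenever $\kappa_i\notin\mathcal U$. The iterates enter $\mathcal U$ within $c$ steps, and (iii) applies from then on. In the two listed families $\ell$ is convex, so its only stationary point is its minimizer $\kappa_*$.
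\end{proof}

\begin{remark}
The generator of $Q^{z,\kappa}$ is $\frac1{2\rho}\dv(\rho a_\kappa\nabla\,\cdot\,)+v\cdot\nabla$, and this splitting does not depend on coordinates. Hence the two theorems also cover a diffeomorphism $h$, provided the model for $h(X)$ satisfies our assumptions. Flows, Gaussian flows and the matrices $a_\kappa$ are then taken in the coordinate $h(x)$.
\end{remark}

\subsection{Example: an unknown noise scale}
For \eqref{eq:scale} we have $K_\kappa=\frac14\sqrt\kappa(\kappa+\kappa_*)\sigma_0^3$, and therefore
\[
\Psi(\kappa'|\kappa)=\Big(\frac{\sqrt\kappa(\kappa+\kappa_*)}{8\kappa'}+\frac{\kappa'}{4\sqrt\kappa}\Big)\int_0^T\tr\sigma_0(X_t)\,\dd t .
\]
This is strongly convex in $\kappa'\in\K$. Its minimizer $\sqrt{\kappa(\kappa+\kappa_*)/2}$ lies between $\kappa$ and $\kappa_*$, so Theorem~\ref{thm:limit} yields \eqref{eq:map}. Moreover $\ell$ is a multiple of $\sqrt\kappa+\kappa_*/\sqrt\kappa$, whose only stationary point is $\kappa_*$. Thus, from any starting point,
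\[
|\kappa_i-\kappa_*|\le C\big((3/4)^i+\sqrt\eps\big).
\]

\section{Information-theoretic interpretation}\label{sec:info}
The rate of an ordinary EM algorithm is one minus the ratio of the observed information to the complete-data information \citep{DLR}. The latter is the curvature of the function optimized in the M-step. We now compute the expectation of that function for the flow algorithm. Here $h$ and $\eps$ are arbitrary, and no limit is taken.

Fix $\kappa$ and $\kappa'$, and write $a,b$ and $a',b'$ for the corresponding coefficients. Let $(X,Y)$ be generated with $\kappa$, and let $s^0(t,\cdot)$ be the gradient of the log-density of $X_t$. Put
\begin{align*}
G&=\E\big[\F(z_\kappa,\kappa')-\F(z_\kappa,\kappa)\big],\\
G^0&=\frac12\E\int_0^T\big\|b-b'+\tfrac12(a'-a)s^0\big\|_{a'}^2(t,X_t)\,\dd t,\\
\bar I&=I(X;Y)-\tfrac12I(X_0;Y)-\tfrac12I(X_T;Y).
\end{align*}
The term $G^0$ is $O(|\kappa-\kappa'|^2)$ and does not depend on the measurement model.

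\begin{theorem}\label{thm:info}
We have $\KL{P_\kappa}{P_{\kappa'}}\le G$. If $\gamma_-a\le(a'-a)a'^{-1}(a'-a)\le\gamma_+a$ for constants $\gamma_\pm$, then
\[
\tfrac12\gamma_-\bar I\le G-G^0\le\tfrac12\gamma_+\bar I .
\]
In particular, in the model \eqref{eq:scale},
\begin{equation}\label{eq:identity}
G=G^0+\frac{(\kappa'-\kappa)^2}{2\kappa\kappa'}\,\bar I .
\end{equation}
\end{theorem}
See Appendix~\ref{app:info} for the proof. By \eqref{eq:identity}, the complete-data information for $\log\kappa$ is the mutual information, apart from the endpoint corrections and the contribution of $G^0$. The factor $3/4$ expresses that, at small noise, the curvature of the log-likelihood is one quarter of it.

The theorem also shows that the error $\sqrt\eps$ in \eqref{eq:conv} cannot be improved. It gives
\[
\KL{P_\kappa}{P_{\kappa'}}\le c\,|\kappa-\kappa'|^2\big(1+I(X;Y)\big),
\]
with $c$ independent of $h$ and $\eps$. For $h(x)=x$, the formula of \citet{Dun} reads
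\[
I(X;Y)=\frac1{2\eps^2}\int_0^T\E\big|X_t-\E[X_t\mid Y_{[0,t]}]\big|^2\dd t .
\]
The integrand is bounded. For $t\ge\eps$ it is $O(\eps)$, as the estimator $(Y_t-Y_{t-\eps})/\eps$ shows. Hence $I(X;Y)=O(1/\eps)$. By Pinsker's inequality, parameters at distance $o(\sqrt\eps)$ are asymptotically indistinguishable.

\section{Discrete time measurement model}\label{sec:discrete}
Let $t_k=kT/N$, and suppose that the data are
\begin{equation}\label{eq:disc}
Y^N_k=X_{t_k}+\sqrt R\,\eta_k,\qquad k=1,\dots,N,
\end{equation}
where $R>0$ is fixed and the $\eta_k$ are independent standard normal vectors, independent of $X$. In \eqref{eq:F} we replace $H(z)$ by
\[
H^N(z)=\frac1R\sum_{k=1}^N\big(\tfrac12\av{|x|^2}_{t_k}-Y_k^N\cdot\av x_{t_k}\big).
\]

\begin{theorem}\label{thm:disc}
Proposition~\ref{prop:var}, Corollary~\ref{cor:mono} and Theorems~\ref{thm:limit}, \ref{thm:rate} and~\ref{thm:info} hold for \eqref{eq:disc}, with $\eps=\sqrt{RT/N}$.
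\end{theorem}
The proof is in Appendix~\ref{app:disc}. Whenever \eqref{eq:conv} applies, $O(\log N)$ iterations therefore give an error $O_{\mathbb P}(N^{-1/4})$. This is the optimal order found by \citet{GJ}.

\subsection{Example: comparison with the standard EM algorithms}
Let $n=1$ and $X_t=X_0+\sqrt\kappa\,W_t$. The \emph{centered} EM algorithm uses $(X_{t_0},\dots,X_{t_N})$ as missing data, and the \emph{non-centered} one uses $(X_0,W)$.

\begin{proposition}\label{prop:slow}
From any $\kappa\in\K$, one step of either algorithm changes the parameter by at most $CN^{-1/2}$. Hence either of them, and any alternation of the two, needs at least $\sqrt N/C$ iterations to halve a fixed initial error.
\end{proposition}

\begin{proof}
Here $L_\kappa$ is smooth in $\kappa$. Each algorithm minimizes a majorant of $-\log L$ that touches it at $\kappa$. So does the flow algorithm, and all three majorants have the same slope $g$ at $\kappa$. By Theorem~\ref{thm:disc}, $|g|\le C\sqrt N$.

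Up to a constant, the centered majorant is $\frac N2\log\kappa'+A/(2\kappa')$ for some $A>0$. Its minimizer is $A/N=\kappa-2\kappa^2g/N$.

The non-centered majorant is a quadratic polynomial in $\sqrt{\kappa'}$. By Jensen's inequality its second derivative satisfies
\[
\frac1R\sum_k\E_\kappa[W_{t_k}^2\mid Y^N]\ge\frac1{R\kappa}\sum_k\big(\av x_{t_k}-\av x_0\big)^2,
\]
where the averages refer to $z_\kappa$. Lemma~\ref{lem:rigid}, which extends to \eqref{eq:disc} by Appendix~\ref{app:disc}, gives $\sup_t|\av x_t-X_t|\le C\eps^{1/4}$. Since $\int_0^T(X_t-X_0)^2\dd t>0$, the second derivative is at least $N/C$. The step is therefore at most $C|g|/N$.

Both majorants are unimodal, so the constraint $\kappa'\in\K$ can only shorten the step.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Holding the smoothing densities and their current fixed gives a monotone EM algorithm for the diffusion coefficient, without time discretization or a transformation to additive noise. When the state is measured accurately, the algorithm reaches the optimal order of error in logarithmically many iterations, and a Gaussian E-step suffices. This settles convergence and consistency for the modified algorithm in that regime.

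The rate theorem assumes uniform ellipticity and observation of the whole state. Proposition~\ref{prop:var}, Corollary~\ref{cor:mono} and Theorem~\ref{thm:info} allow unobserved coordinates, but we have not determined the rate in that case. We have also not identified the limiting distribution of the error at the scale $\sqrt\eps$.

\appendix

\section{Proofs of Proposition~\ref{prop:var} and Corollary~\ref{cor:mono}}\label{app:var}
We use four known results, with $a=a_\kappa$, $b=b_\kappa$ and $f=f_\kappa$.

\begin{itemize}
\item[(A1)] \citet[Chapter~8 and Sections~10.1.2, 10.4]{AGS}. Along a flow the second moments are bounded, and $\Ent\rho_T-\Ent\rho_0=\aav{v\cdot s}$. If $g(t,x)$ is $C^1$ with derivatives of at most linear growth, then $\av g_t$ is absolutely continuous with derivative $\av{\partial_tg+v\cdot\nabla g}_t$.
\item[(A2)] \citet[Theorem~2.5]{Tre}. A weakly continuous probability solution of the forward equation with diffusion matrix $a$ and drift $u$, where $\aav{|u|}<\infty$, is the family of marginals of a weak solution of the SDE.
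\item[(A3)] \citet{Leo}; \citet[Section~7.6]{LS}. We have $\KL Q{\Pi_\kappa}<\infty$ if and only if $\KL{Q_0}{p_0}<\infty$ and, under $Q$, the path has diffusion matrix $a$ and drift $f+a\beta_t$ for an adapted $\beta$ with $\E_Q\int_0^T|\beta_t|^2\dd t<\infty$. In that case
\[
\KL Q{\Pi_\kappa}=\KL{Q_0}{p_0}+\tfrac12\E_Q\int_0^T\beta_t^\top a\beta_t\,\dd t.
\]
\item[(A4)] \citet[Theorem~7.4.1]{BKRS}. Suppose a solution as in (A2) has $\aav{|u|^2}<\infty$, bounded second moments and finite initial entropy. Then $\rho_t\in W^{1,1}_{\rm loc}$ for almost every $t$, and $\aav{|s|^2}<\infty$.
\end{itemize}
A cutoff argument also gives $\av{s\cdot g}_t=-\av{\dv g}_t$ for almost every $t$, whenever the $C^1$ field $g$ and its divergence grow at most linearly.

\begin{proof}[Proof of Proposition~\ref{prop:var}]
By Gronwall's inequality, $\sup_t|X_t|$ has Gaussian tails under $\Pi_\kappa$. By It\^o's formula, for fixed $y$,
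\[
-H_T\le c(1+\sup_t|X_t|)+M_T,\qquad |H_T|\le c(1+\sup_t|X_t|^2)+|M_T|,
\]
where $M$ is a martingale with bounded bracket. Hence $L_\kappa(y)$ is bounded above and below, and $\dd\Pi^y_\kappa/\dd\Pi_\kappa$ is bounded in $L^2(\Pi_\kappa)$, uniformly on $\K$. Consequently $\KL{\Pi_\kappa^y}{\Pi_\kappa}$ and the posterior second moments are bounded uniformly on $\K$. If $\KL Q{\Pi_\kappa}<\infty$, then (A3) and It\^o's formula show that $\E_QH_T$ is given by the expression $H(z)$, formed with the marginals of $Q$.

Given a flow, (A2) yields $Q^{z,\kappa}$. The field $u-f=v-b+\frac12as$ is square integrable. So (A3) gives $\F(z,\kappa)=\KL{Q^{z,\kappa}}{\Pi_\kappa}+\E_{Q^{z,\kappa}}H_T$, and \eqref{eq:gibbs} gives the stated identity.

Now let $\rho_t$ be the marginals of $\Pi^y_\kappa$, and let $\beta_t$ be the process given by (A3). Let $\beta(t,x)$ be its posterior conditional expectation given $X_t=x$. Then $\rho$ solves the forward equation with drift $f+a\beta(t,x)$. By (A4), the velocity
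\begin{equation}\label{eq:postv}
v=b+a\beta-\tfrac12as
\end{equation}
defines a flow $z_\kappa$. Jensen's inequality and \eqref{eq:gibbs} give $\F(z_\kappa,\kappa)\le-\log L_\kappa(y)$, so $Q^{z_\kappa,\kappa}=\Pi_\kappa^y$. Uniqueness holds because a path law determines its marginals and its drift.
\end{proof}

For the posterior flow, (A1) and \eqref{eq:postv} give
\[
\tfrac12\aav{s^\top as}=\Ent\rho_0-\Ent\rho_T+\aav{(b+a\beta)\cdot s}.
\]
We have $\Ent\rho_0\le\KL{\rho_0}{p_0}+c$ and $-\Ent\rho_T\le c+\av{|x|^2}_T$. Young's inequality then yields
\begin{equation}\label{eq:apriori}
\aav{|v|^2+|s|^2+|\beta|^2}\le c\Big(1+\KL{\Pi^y_\kappa}{\Pi_\kappa}+\sup_t\av{|x|^2}_t\Big),
\end{equation}
with $c$ independent of $y$ and $\kappa$.

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
The map $(w,a)\mapsto w^\top a^{-1}w$ is jointly convex, and the residual in \eqref{eq:F} is affine in $(f,a)$. Monotonicity follows from
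\[
-\log L_{\kappa_{i+1}}\le\F(z_i,\kappa_{i+1})\le\F(z_i,\kappa_i)=-\log L_{\kappa_i}.
\]
By \eqref{eq:apriori}, the Hessians of the functions $\F(z_i,\cdot)$ are bounded by one constant $c$. Each of these functions majorizes $-\log L$ near $\K$ and touches it at $\kappa_i$, so the gradients agree there. Thus, for all $\kappa'\in\K$,
\[
\log L_{\kappa_{i+1}}-\log L_{\kappa_i}\ge\nabla\log L_{\kappa_i}\cdot(\kappa'-\kappa_i)-c|\kappa'-\kappa_i|^2 .
\]
The left side tends to zero. Pass to a limit point, and then let $\kappa'$ approach it along a segment.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
Here $a,b,\sigma$ are the coefficients at $\kappa$, the letter $c$ denotes deterministic constants, and $\eps\le\min(1,T)$. We first construct a reference curve. It depends on the hidden path and is used only in the proof.

\begin{lemma}\label{lem:curve}
For each $\kappa$ there is a unique pair $m\in C^1([0,T])$, $\xi\in C([0,T])$ with
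\begin{equation}\label{eq:bvp}
\dot m_t=a(X_t)\xi_t,\qquad\eps^2\xi_t=\int_0^tm_r\,\dd r-Y_t,\qquad\xi_T=0 .
\end{equation}
There is a process $\Omega_t\ge1$, not depending on $\kappa$, with $\sup_{t,\eps}\E\Omega_t^p<\infty$ for all $p$ and $\sup_t\Omega_t\le C\eps^{-1/4}$, such that
\begin{equation}\label{eq:curve}
|m_t-X_t|\le c\,\eps^{1/2}\Omega_t,\qquad|\xi_t|\le c\,\eps^{-1/2}\Omega_t .
\end{equation}
If the matrix function $G(x,\kappa')$ and all its derivatives are bounded, then
\begin{equation}\label{eq:lln}
\sup_{\kappa,\kappa'}\Big|\int_0^T\Big(\eps\,\dot m_t^\top G(X_t,\kappa')\dot m_t-\tr\big(G(X_t,\kappa')K_\kappa(X_t)\big)\Big)\dd t\Big|\le C\sqrt\eps .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Existence.} The first two equations determine $(m,\xi)$ as an affine function of $m_0$, and $\xi_0=0$. For $Y=0$ we have $\frac{\dd}{\dd t}(m\cdot\xi)=\xi^\top a\xi+\eps^{-2}|m|^2$, so $\xi_T=0$ forces $m=0$. Hence $m_0\mapsto\xi_T$ is bijective.

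\emph{Rescaling.} Extend all paths to $\R$ by reflection at the multiples of $T$. Reflect $X$ and $m$ evenly, $\xi$ oddly, and $B$ so that $B_{jT+r}-B_{jT}$ is odd in $r$. Then $\dot m=a(X)\xi$ and $\frac\dd{\dd t}(\eps^2\xi+\eps B)=m-X$ on $\R$. Fix $t\in[0,T]$ and define
\begin{gather*}
\Delta_t(u)=(\Delta^X(u),\Delta^B(u))=\eps^{-1/2}(X_{t+\eps u}-X_t,\;B_{t+\eps u}-B_t),\\
\Omega_t=1+\sup_u(1+|u|)^{-2}|\Delta_t(u)|.
\end{gather*}
The Burkholder--Davis--Gundy inequality gives $\|\sup_{|u|\le2^j}|\Delta_t(u)|\|_{L^p}\le c_p2^j$ for $j\ge0$. Summing over dyadic ranges bounds the moments of $\Omega_t$. The bound on $\sup_t\Omega_t$ follows from the $\frac14$-H\"older continuity of $X$ and $B$.

Put $\mu(u)=\eps^{-1/2}(m_{t+\eps u}-X_t)$, $\zeta(u)=\eps^{1/2}\xi_{t+\eps u}+\Delta^B(u)$ and $A(u)=a(X_{t+\eps u})$. Then
\begin{equation}\label{eq:sys}
\mu'=A(u)(\zeta-\Delta^B),\qquad\zeta'=\mu-\Delta^X .
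\end{equation}

\emph{A weighted estimate.} Any polynomially growing solution of $\mu'=A\zeta+g_1$, $\zeta'=\mu+g_2$ satisfies
\begin{equation}\label{eq:weighted}
|\mu(0)|^2+|\zeta(0)|^2\le c\int_\R e^{-\lambda_0|u|}(|g_1|^2+|g_2|^2)\,\dd u .
\end{equation}
To see this, multiply $(\mu\cdot\zeta)'=\zeta^\top A\zeta+|\mu|^2+g_1\cdot\zeta+g_2\cdot\mu$ by $e^{-\lambda_0|u|}$ and integrate. After an integration by parts, the left side is at most $\frac{\lambda_0}2\int e^{-\lambda_0|u|}(|\mu|^2+|\zeta|^2)$. This bounds the weighted $L^2$ norm of $(\mu,\zeta)$ by a multiple of that of $(g_1,g_2)$. The equations then bound the derivatives, and the Sobolev inequality on $[0,1]$ gives \eqref{eq:weighted}. Applied to \eqref{eq:sys}, this proves \eqref{eq:curve}.

\emph{Freezing the coefficient.} Let $\Lambda=\sigma(X_t)$. Differentiation shows that \eqref{eq:sys}, with $A(u)$ replaced by $\Lambda^2$, is solved by
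\begin{align*}
\zeta^0(u)&=\tfrac12\int_\R e^{-\Lambda|r|}\big(\Lambda\Delta^B(u+r)+\operatorname{sgn}(r)\Delta^X(u+r)\big)\dd r,\\
\mu^0(u)&=\tfrac12\int_\R\Lambda e^{-\Lambda|r|}\big(\operatorname{sgn}(r)\Lambda\Delta^B(u+r)+\Delta^X(u+r)\big)\dd r .
\end{align*}
The difference of the two solutions has $g_2=0$ and $g_1=(A(u)-A(0))(\zeta^0-\Delta^B)$, so that $|g_1|\le c\sqrt\eps\,\Omega_t^2(1+|u|)^4$. Since $\sqrt\eps\,\dot m_t=\Lambda^2\zeta(0)$, \eqref{eq:weighted} gives
\[
|\sqrt\eps\,\dot m_t-V_t|\le c\sqrt\eps\,\Omega_t^2,\qquad V_t:=\Lambda^2\zeta^0(0)=\int_\R k(X_t,u)\Delta_t(u)\,\dd u,
\]
where $k(x,u)=\frac12ae^{-\sigma|u|}\,[\operatorname{sgn}(u)I_n,\ \sigma]$. It therefore suffices to prove \eqref{eq:lln} with $V_t$ in place of $\sqrt\eps\,\dot m_t$.

\emph{Averaging.} Put $\Gamma_{u,u'}(x)=k(x,u)^\top G(x,\kappa')k(x,u')$ and $\Sigma=\operatorname{diag}(a_*,I_n)$. Let $\omega(u,u')=\min(|u|,|u'|)1_{\{uu'>0\}}$. If $\Delta$ is a two-sided Brownian motion with covariance $\Sigma(x)$, then integration by parts and the It\^o isometry show that $\int k(x,u)\Delta(u)\,\dd u$ has the covariance $K_\kappa(x)$ of \eqref{eq:K}. Thus
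\begin{gather*}
V_t^\top GV_t-\tr(GK_\kappa)(X_t)=\iint D_t\,\dd u\,\dd u',\\
D_t=\Delta_t(u)^\top\Gamma_{u,u'}(X_t)\Delta_t(u')-\omega(u,u')\tr(\Gamma_{u,u'}\Sigma)(X_t).
\end{gather*}
Fix $u,u'$, and put $U=1+|u|+|u'|$ and $\tau=\eps U$. We claim that for $p\ge2$, and for any deterministic matrix function $\Gamma$ in place of $\Gamma_{u,u'}$,
\begin{equation}\label{eq:claim}
\Big\|\int_0^TD_t\,\dd t\Big\|_{L^p}\le c_pU^3\sqrt\eps\,\|\Gamma\|_{C^1}.
\end{equation}
Normalize $\|\Gamma\|_{C^1}=1$. We always have $\|D_t\|_{L^p}\le c_pU^2$. The times within $\tau$ of an endpoint have measure at most $\min(T,2\tau)\le\sqrt{2T\tau}$, so their contribution satisfies the bound.

For the other times, define $D^0_t$ by evaluating $\Gamma$ and $\Sigma$ at $X_{t-\tau}$, and by replacing the increments of $X$ with $\sigma_*(X_{t-\tau})$ times those of $W$. The Lipschitz property of the coefficients gives $\|D_t-D_t^0\|_{L^p}\le c_pU^{3/2}\sqrt\eps$. The variable $D_t^0$ is determined by time $t+\tau$, has conditional mean zero given the past up to $t-\tau$, and has $L^p$ norm at most $c_pU$. Along each grid of spacing $2\tau$ it therefore forms at most $T/\tau$ martingale differences. Burkholder's inequality and integration over the offset of the grid give $\|\int D_t^0\,\dd t\|_{L^p}\le c_pU\tau\sqrt{T/\tau}$. This proves \eqref{eq:claim}.

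The functions $\Gamma_{u,u'}$ and their first derivatives in $(\kappa,\kappa')$ have $C^1$ norm at most $ce^{-U/c}$. Integrating \eqref{eq:claim} over $u,u'$ bounds $\int_0^T\!\iint D_t$, and its first derivatives in $(\kappa,\kappa')$, by $c_p\sqrt\eps$ in $L^p$. Morrey's inequality on $\K\times\K$ with $p>2d$ gives \eqref{eq:lln}.
\end{proof}

For a flow $z$, put $\tx=x-m_t$ and $q=\sigma s+2\tx/\eps$.

\begin{lemma}\label{lem:rigid}
If $z$ is admissible at $\kappa$, then
\[
\aav{|v-\dot m|^2+|q|^2}\le C,\qquad\sup_t\av{|\tx|^2}_t\le C\eps,\qquad\F(z,\kappa)+\log L_\kappa(Y)\le C .
\]
In particular, $\sup_t|\av x_t-X_t|\le C\eps^{1/4}$.
\end{lemma}

\begin{proof}
\emph{An exact decomposition.} Let $z$ be any flow. Expanding the square in \eqref{eq:F}, and using (A1) and integration by parts, gives
\begin{equation}\label{eq:sym}
\F(z,\kappa)=\mathcal B(z)+\aav{\tfrac12\|v-b\|_a^2+\tfrac18s^\top as+\tfrac12\dv b}+H(z),
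\end{equation}
where $\mathcal B(z)=\frac12\Ent\rho_0+\frac12\Ent\rho_T-\av{\log p_0}_0$. By \eqref{eq:bvp} and $\frac\dd{\dd t}\av x_t=\av v_t$,
\[
H(z)=\frac{\aav{|\tx|^2}}{2\eps^2}-\aav{\xi\cdot v}-\frac1{2\eps^2}\int_0^T|m_t|^2\dd t .
\]
We now complete two squares:
\begin{align*}
\tfrac12\|v-b\|_a^2-\xi\cdot v&=\tfrac12\|v-b-a\xi\|_a^2-\xi\cdot b-\tfrac12\xi^\top a\xi,\\
\av{\tfrac18s^\top as+\tfrac1{2\eps^2}|\tx|^2}_t&=\av{\tfrac18|q|^2+\tfrac1{2\eps}\dv(\sigma\tx)}_t .
\end{align*}
The result is
\begin{equation}\label{eq:decomp}
\F(z,\kappa)=\Ex+\aav\Phi+\mathcal B(z)-\frac1{2\eps^2}\int_0^T|m_t|^2\dd t,
\end{equation}
where
\[
\Ex=\aav{\tfrac12\|v-b-a\xi\|_a^2+\tfrac18|q|^2},\qquad
\Phi_t(x)=\frac{\dv(\sigma\tx)}{2\eps}-\tfrac12\xi_t^\top a\xi_t-\xi_t\cdot b+\tfrac12\dv b .
\]

\emph{Estimates in terms of $\Ex$.} Let $r_t^2=\av{|q|^2}_t$ and $w_t^2=\av{|\tx|^2}_t$. Since $\av{s\cdot\tx}_t=-n$ and $\av s_t=0$ for almost every $t$,
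\[
\tfrac2\eps\av{\tx^\top\sigma^{-1}\tx}_t=n+\av{\tx^\top\sigma^{-1}q}_t,\qquad\tfrac2\eps\av{\sigma^{-1}\tx}_t=\av{\sigma^{-1}q}_t .
\]
Also $\sigma^{-1}(x)\tx=\sigma^{-1}(m_t)\tx+O(|\tx|^2)$. Hence
\begin{equation}\label{eq:moments}
w_t^2\le c(\eps+\eps^2r_t^2),\qquad|\av\tx_t|\le c(\eps r_t+w_t^2).
\end{equation}
Next,
\begin{equation}\label{eq:vsplit}
v-\dot m=(v-b-a\xi)+b+(a(x)-a(X_t))\xi .
\end{equation}
By \eqref{eq:curve} and \eqref{eq:moments}, the mean square of the last term at time $t$ is at most $c(\Omega_t^4+\eps\Omega_t^2r_t^2)$. Moreover $\sup_t|m_t|\le C$ and $\sup_t\eps\Omega_t^2\le C\sqrt\eps$. Therefore
\begin{equation}\label{eq:vbound}
\aav{|v-\dot m|^2}\le C(1+\Ex).
\end{equation}
We have $\frac\dd{\dd t}w_t^2=2\av{\tx\cdot(v-\dot m)}_t$. For an interval $J\subset[0,T]$ of length $\eps$ containing $t$, it follows that
\begin{equation}\label{eq:wsup}
w_t^2\le\frac2\eps\int_Jw_r^2\,\dd r+\eps\aav{|v-\dot m|^2}\le C\eps(1+\Ex).
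\end{equation}

\emph{Lower bound.} Note that $\dv(\sigma\tx)=\tr\sigma+(\dv\sigma)\cdot\tx$. Assumption~\ref{ass:main} and \eqref{eq:curve} give
\[
|\nabla\Phi_t(m_t)|\le c\,\Omega_t^2/\eps,\qquad|\Phi_t(x)-\Phi_t(m_t)-\nabla\Phi_t(m_t)\cdot\tx|\le c\,\Omega_t^2|\tx|^2/\eps .
\]
By \eqref{eq:moments},
\begin{equation}\label{eq:Phi}
\Big|\aav\Phi-\int_0^T\Phi_t(m_t)\dd t\Big|\le c\int_0^T\Omega_t^2(1+r_t+\eps r_t^2)\dd t\le C\big(1+\sqrt\Ex+\sqrt\eps\,\Ex\big).
\end{equation}
Among densities with a given second moment, an isotropic Gaussian minimizes $\Ent$. So \eqref{eq:wsup} and the upper bound on $p_0$ give
\[
\mathcal B(z)\ge\tfrac n2\log\tfrac1\eps-\tfrac n2\log(1+\Ex)-C.
\]
Put
\[
F_\kappa=\int_0^T\Phi_t(m_t)\dd t-\frac1{2\eps^2}\int_0^T|m_t|^2\dd t+\frac n2\log\frac1\eps,
\]
which does not depend on $z$. Once $C\sqrt\eps$ is small, \eqref{eq:decomp} yields, for every flow,
\begin{equation}\label{eq:lower}
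\F(z,\kappa)\ge F_\kappa+\tfrac12\Ex-C .
\end{equation}

\emph{Upper bound.} Let $\bar z$ be the Gaussian flow with mean $m_t$ and covariance $S_t=\frac\eps2\sigma(m_t)$. For this flow
\[
q=\tfrac2\eps(\sigma(m_t)-\sigma(x))\sigma(m_t)^{-1}\tx,\qquad|v-\dot m|\le c|\dot m_t||\tx|.
\]
So $r_t\le c$ and $\av{|v-\dot m|^2}_t\le c\Omega_t^2$. By \eqref{eq:vsplit}, $\Ex\le C$. The lower bound on $p_0$ gives $\mathcal B(\bar z)\le\frac n2\log\frac1\eps+C$. With \eqref{eq:decomp} and \eqref{eq:Phi}, we obtain $\F(\bar z,\kappa)\le F_\kappa+C$.

An admissible flow thus has $\F(z,\kappa)\le F_\kappa+C$, and \eqref{eq:lower} gives $\Ex\le C$. The first two claims follow from \eqref{eq:vbound} and \eqref{eq:wsup}. The third follows by applying \eqref{eq:lower} to the posterior flow. The last statement follows from the second claim and \eqref{eq:curve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
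The entropy bound is the third claim of Lemma~\ref{lem:rigid}. Let $\partial$ be the derivative in one coordinate of $\kappa'$, and let primes denote coefficients at $\kappa'$. Put $G_1=\frac12\partial(a'^{-1})$ and $G_2=\frac18\partial a'$. By \eqref{eq:sym},
\[
\partial\F(z,\kappa')=\aav{(v-b')^\top G_1(v-b')-(\partial b')^\top a'^{-1}(v-b')+s^\top G_2s+\tfrac12\dv\partial b'} .
\]
Recall that $s=\sigma^{-1}(q-2\tx/\eps)$. In the norm of $L^2(\rho_t\,\dd t)$, the two lemmas bound
\begin{itemize}
\item $\tx$ and $x-X_t$ by $C\sqrt\eps$;
\item $v-\dot m$, $q$, $b'$ and $\partial b'$ by $C$;
\item $\dot m$ and $s$ by $C/\sqrt\eps$.
\end{itemize}
Hence, up to an error $C\sqrt\eps$, the quantity $\eps\,\partial\F(z,\kappa')$ equals
\[
\eps\aav{\dot m^\top G_1\dot m}-2\aav{s^\top G_2\sigma^{-1}\tx}=\eps\aav{\dot m^\top G_1\dot m}+2\aav{\dv(G_2\sigma^{-1}\tx)} .
\]
The divergence is $\tr(G_2\sigma^{-1})+O(|\tx|)$. Replacing the argument $x$ of the matrices by $X_t$ costs at most $c\aav{\Omega_t^2|x-X_t|}\le C\sqrt\eps$. By \eqref{eq:lln}, we are left, up to $C\sqrt\eps$, with
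\[
\int_0^T\tr\big(G_1K_\kappa+2G_2\sigma^{-1}\big)(X_t)\,\dd t=\partial\Psi(\kappa'|\kappa).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}
By Proposition~\ref{prop:var},
\[
\log L_\kappa(Y)-\log L_{\kappa'}(Y)\le\F(z_\kappa,\kappa')-\F(z_\kappa,\kappa).
\]
Taking expectations gives $0\le\KL{P_\kappa}{P_{\kappa'}}\le G$. This holds for any pair $(b',a')$ satisfying Assumption~\ref{ass:main}, whether or not it belongs to the parametric family.

Let $\rho,v,s,\beta$ belong to the posterior flow, as in \eqref{eq:postv}. They have versions that are jointly measurable in $(t,x,y)$, being Radon--Nikodym derivatives of measures that depend measurably on $y$. Write
\[
\bb g=\E\int_0^Tg(t,X_t,Y)\,\dd t=\E\aav g.
\]
We have $\E\KL{\Pi^Y_\kappa}{\Pi_\kappa}=I(X;Y)\le\bb{|h|^2}/(2\eps^2)<\infty$. So \eqref{eq:apriori} gives $\bb{|v|^2+|s|^2+|\beta|^2}<\infty$.

The prior is the posterior for $h=0$. It therefore defines a flow with score $s^0$ and velocity $v^0=b-\frac12as^0$. Put $\alpha=s-s^0-\beta$, so that
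\[
s=s^0+\alpha+\beta,\qquad v=v^0+\tfrac12a(\beta-\alpha).
\]

\emph{The fields $\alpha$ and $\beta$ are centered.} Let $g(t,x)$ be smooth with compact support. Compute $\E\int g\cdot\dd X$ once under the prior, and once by conditioning on $Y$. The results are $\bb{g\cdot f}$ and $\bb{g\cdot(f+a\beta)}$, so $\bb{g\cdot a\beta}=0$. Also $\bb{g\cdot s}=-\bb{\dv g}=\bb{g\cdot s^0}$. Hence $\alpha$ and $\beta$ are orthogonal to every square-integrable function of $(t,X_t)$.

\emph{Expansion of $G$.} Let $\delta=a'-a$. The residual in \eqref{eq:F} is $a\beta$ at $\kappa$. At $\kappa'$ it is
\[
\big(b-b'+\tfrac12\delta s^0\big)+\tfrac12(a+a')\beta+\tfrac12\delta\alpha .
\]
We have $(a+a')a'^{-1}(a+a')=4a+\delta a'^{-1}\delta$ and $(a+a')a'^{-1}\delta=a'-aa'^{-1}a$. Together with the orthogonality just proved, this gives
\begin{equation}\label{eq:G}
G=G^0+\tfrac18\bb{\|\delta\alpha\|_{a'}^2+\|\delta\beta\|_{a'}^2}+\tfrac14\bb{\beta^\top(a'-aa'^{-1}a)\alpha}.
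\end{equation}
Let $\Theta(x)$ be any symmetric matrix field that is bounded together with all its derivatives. Take $b'=b$ and $a'=a+\tau\Theta$. Then \eqref{eq:G} reads $G=\frac\tau2\bb{\beta^\top\Theta\alpha}+O(\tau^2)$. Since $G\ge0$ for small $\tau$ of either sign, $\bb{\beta^\top\Theta\alpha}=0$. For the original $a'$, the matrix $a'-aa'^{-1}a$ is such a field. So the last term of \eqref{eq:G} vanishes.

\emph{The two energies.} By (A3),
\[
\tfrac12\bb{\beta^\top a\beta}=I(X;Y)-I(X_0;Y).
\]
Apply the entropy identity (A1) to the posterior flow, average over $Y$, and subtract the same identity for the prior flow. This gives
\[
I(X_T;Y)-I(X_0;Y)=\bb{v\cdot s-v^0\cdot s^0}=\tfrac12\bb{\beta^\top a\beta-\alpha^\top a\alpha}.
\]
Hence $\frac12\bb{\alpha^\top a\alpha}=I(X;Y)-I(X_T;Y)$, and $\bb{\alpha^\top a\alpha+\beta^\top a\beta}=4\bar I$. Inserting this into \eqref{eq:G} proves the two-sided bound. In the model \eqref{eq:scale} we can take $\gamma_-=\gamma_+=(\kappa'-\kappa)^2/(\kappa\kappa')$. \qed

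\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}
For \eqref{eq:disc}, the functional $H_T=R^{-1}\sum_k(\frac12|X_{t_k}|^2-Y^N_k\cdot X_{t_k})$ is bounded below in $X$, and its expectation is $H^N(z)$. The mutual information is at most $\sum_k\E|X_{t_k}|^2/(2R)$. So Appendices~\ref{app:var} and~\ref{app:info} apply without change. The proofs of Theorems~\ref{thm:limit} and~\ref{thm:rate} use the measurement term only through Lemma~\ref{lem:rigid}, which we now extend.

Let $\tau=T/N$, so that $\eps^2=R\tau$, and let $\underline t$ be the last grid point not exceeding $t$. Realize the noise as $\eta_k=(B_{t_k}-B_{t_{k-1}})/\sqrt\tau$. Define $Y,m,\xi$ from $X$ and $B$ as before. Put
\[
Z_t=\frac1{\eps^2}\Big(\tau\sum_{t_k\le t}Y^N_k-Y_t\Big)
=\frac1{\eps^2}\Big(\int_0^{\underline t}(r-\underline r)\,\dd X_r-\int_{\underline t}^tX_r\,\dd r-\eps(B_t-B_{\underline t})\Big).
\]
The second expression shows that $\sup_{t,N}\E|Z_t|^2<\infty$. Integration by parts in time gives
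\[
H^N(z)-H(z)=\int_0^T\frac{t-\underline t}{\eps^2}\av{x\cdot v}_t\,\dd t+\int_0^TZ_t\cdot\av v_t\,\dd t-Z_T\cdot\av x_T .
\]
Replacing $x$ by $m_t$ and $v$ by $\dot m_t$ on the right produces a quantity that does not depend on $z$. To bound the error of this replacement, note that $(t-\underline t)/\eps^2\le1/R$ and
\[
|\av{x\cdot v}_t-m_t\cdot\dot m_t|\le(|m_t|+w_t)\av{|v-\dot m|^2}_t^{1/2}+w_t|\dot m_t| .
\]
The bounds \eqref{eq:vbound} and \eqref{eq:wsup} hold for every flow. Together with \eqref{eq:curve}, they show that the total error is at most $C(1+\sqrt\Ex+\sqrt\eps\,\Ex)$. This is the size of the error already present in \eqref{eq:Phi}. After adding the flow-independent quantity to $F_\kappa$, both \eqref{eq:lower} and the bound $\F(\bar z,\kappa)\le F_\kappa+C$ remain valid. Lemma~\ref{lem:rigid} follows as before. \qed

\end{document}
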